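# Three-Operator Splitting Beyond the 1/n Oracle Rate for Polyhedral and Low-Width Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g+h$, where $f$ and $g$ are convex and accessed through separate proximal operators, $h$ is convex with $L$-Lipschitz gradient, and a minimizer has norm at most $R$. If $g$ is finite and its subgradients lie in a known set of Gaussian width $\omega$, we attain the error $O(LR^2/n^2+R\omega/n^{3/2})$ with $n$ oracle calls. If $g$ encodes $m$ known linear inequalities with a known multiplier bound, we attain the accelerated complexity $O(R\sqrt{L/\varepsilon})$ with an *additive* overhead of order $m\log^2(1/\varepsilon)$. For deterministic methods in high dimension, the first bound is optimal, and our bounds for linear constraints are optimal up to logarithms. The results count oracle calls, which include function values. Between calls, the method computes centroids of log-concave densities.

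## 1 Introduction

This paper concerns the following template.

**Problem 1** (Three-composite convex minimization). Let $f,g\colon\mathbb R^d\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Let $h\colon\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L>0$. Minimize $\Phi=f+g+h$.

**Assumption.** The minimum $\Phi^\star$ is finite and attained at some $x^\star$ with $\|x^\star\|\le R$. The numbers $L$ and $R>0$ are known. A *proximal call* evaluates $\operatorname{prox}_{\gamma f}$ or $\operatorname{prox}_{\gamma g}$, for any chosen $\gamma>0$, and also returns the function value at the resulting point. A *gradient call* evaluates $h$ and $\nabla h$.

The following special case is our main example.

**Problem 2** (Linear constraints). In Problem 1, let $g$ be the indicator function of a known polyhedron $\{x\mid\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$, with $\|a_i\|\le1$. Suppose that we know $D>0$ such that some $\lambda\in\mathbb R^m_+$ with $\|\lambda\|_1\le D$ satisfies
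$$f(x)+h(x)+\sum_i\lambda_i(\langle a_i,x\rangle-b_i)\ge\Phi^\star\qquad\forall x.$$
Find $x$ with
$$|f(x)+h(x)-\Phi^\star|\le\varepsilon\qquad\text{and}\qquad\max_i\,(\langle a_i,x\rangle-b_i)\le\varepsilon/D.\tag{1}$$

With the proximal operator of $f+g$, Problem 1 can be solved at the rate $O(1/n^2)$ [3]. Three-operator splitting [2] avoids this expensive operator but loses the rate. Cevher, Vũ and Yurtsever [1] add inertia to the splitting. When $g$ is an indicator function, they obtain an $O(1/n^2)$ upper bound on the objective, provided that the iterates satisfy a summability condition. This raises the question of when a method that separates $f$ from $g$ can be accelerated unconditionally.

For a $G$-Lipschitz $g$, primal-dual methods achieve $O(LR^2/n^2+GR/n)$ [4], and sliding reduces the number of gradient calls [5]. See [8, 9] for recent accelerated splittings. The term of order $1/n$ is unavoidable if only a Euclidean bound on the multipliers is known [6, 7]. However, in each of the three applications in [1], one nonsmooth term is polyhedral. We show that such structure changes the optimal rate.

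1. If $g$ is finite with subgradients in a known set of Gaussian width $\omega$, the error is $O(LR^2/n^2+R\omega/n^{3/2})$ (Theorem 2).
2. Problem 2 can be solved with
$$O\Big(1+R\sqrt{L/\varepsilon}+\min\Big\{\big(RD\sqrt{\log(m+1)}/\varepsilon\big)^{2/3},\ m\log^2(2+RD/\varepsilon)\Big\}\Big)\tag{2}$$
calls (Theorem 3). Only $O(R\sqrt{L/\varepsilon})$ of them, plus a logarithmic number, are gradient calls.
3. For deterministic methods in high dimension, the first bound is optimal and the second is optimal up to logarithms (Theorem 4).

The closest result for few constraints is due to Xu [10]. He runs an accelerated method inside a cutting-plane method for the multipliers, so that $\varepsilon^{-1/2}$ is multiplied by a factor that grows with $m$. In (2), the two costs are added.

The exponent $2/3$ is known for matrix games with matrix-vector oracles [14, 15]. Faster rates over small *primal* domains, such as the $\ell_1$ ball, are the subject of [11, 12, 13]. One could apply such methods to a smoothed dual of Problem 2. Each dual gradient would then require a minimization involving $f+h$, and the costs would again multiply.

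Our method draws on accelerated level methods [16], the center of gravity method [17], and entropic smoothing [18]. Its reference measure is the normalized maximum likelihood measure of a Gaussian model, studied in [19]. The new step is to let proximal and gradient calls decrease one common potential. A small-ball estimate along the path of the primal centers then shows that this potential controls the objective. We make no claim about arithmetic cost, or about the rate of the iteration in [1].

Section 2 collects the tools. Section 3 presents the method and its analysis, Section 4 derives the rates, and Section 5 proves the lower bounds.

## 2 Notation & Preliminaries

Norms without a subscript are Euclidean, and $\xi$ is a standard Gaussian vector. Constants in $O(\cdot)$ are absolute unless stated otherwise. Let $K\subset\mathbb R^d$ be nonempty, compact and convex.

**Proximal operator.** $\operatorname{prox}_{\gamma f}(z)$ is the minimizer of $f+\|\cdot-z\|^2/(2\gamma)$.

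**Support function and Gaussian width.** $\sigma_K(x)=\max_{u\in K}\langle u,x\rangle$ and $\omega(K)=\mathbf E\,\sigma_K(\xi)$. Comparison with a segment gives $\operatorname{diam}K\le\sqrt{2\pi}\,\omega(K)$. The convex hull of $m$ points of norm at most $1$ has width at most $\sqrt{2\log m}$.

**Ellipsoid.** An ellipsoid with semi-axes $s_1\ge s_2\ge\dots\ge0$ is a translate of $\{Tu\mid\|u\|\le1\}$, where $T$ has singular values $s_i$.

**Wills functional.** This is the translation invariant quantity
$$W(K)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}^2(v,K)/2}\,dv.$$

**Gaussian correlation inequality** [23]. For closed convex sets $A_1,A_2$ symmetric about $0$, we have $\mathbf P(\xi\in A_1\cap A_2)\ge\mathbf P(\xi\in A_1)\,\mathbf P(\xi\in A_2)$.

The analysis rests on three lemmas.

**Lemma 1** (Grünbaum's inequality, see [20, Lemma 5.12]). *Under a log-concave probability density, every closed half-space containing the centroid has mass at least $1/e$.*

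**Lemma 2.** *We have $\log W(K)\le\omega(K)$. If $K$ lies in an ellipsoid with semi-axes $s_i$, then for every $c>0$,*
$$\log W(K)\le \frac c2+\frac12\sum_i\log(1+s_i^2/c).$$

*Proof.* The first claim is the inequality of McMullen [21], in the Gaussian form given by Vitale [22]. For the second, center the ellipsoid at $0$. Then
$$\operatorname{dist}^2(v,K)\ge\min_u\{\|v-Tu\|^2+c\|u\|^2\}-c=\langle v,(I+TT^\top/c)^{-1}v\rangle-c,$$
and it remains to evaluate a Gaussian integral. ∎

The next lemma is an instance of Talagrand's chaining bound for small balls [24].

**Lemma 3.** *Let $z_0=0,z_1,\dots,z_M$ have norm at most $r$ and satisfy*
$$\|z_j-z_i\|^2\le\|z_j\|^2-\|z_i\|^2\qquad(i\le j).\tag{3}$$
*Then $\mathbf P(\max_j|\langle\xi,z_j\rangle|\le1)\ge e^{-C_0(1+r^2)}$, where $C_0$ is an absolute constant.*

*Proof.* Let $J\ge0$ be the least integer with $2^J\ge r^2$. Define a path on $[0,2^J]$ by setting $z(\|z_j\|^2)=z_j$, interpolating linearly, and keeping it constant after the last point. Splitting an interval into at most three pieces gives $\|z(s)-z(s')\|^2\le3|s-s'|$.

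For each integer $l\ge-J$, divide $[0,2^J]$ into $2^{J+l}$ intervals of length $2^{-l}$. Require the increment of $\langle\xi,z(\cdot)\rangle$ over each of them to have absolute value at most $2^{-|l|/4}/12$. Since $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$, binary expansion and continuity then give $|\langle\xi,z(s)\rangle|\le1$ for all $s$.

Put $\chi(t)=-\log\mathbf P(|\xi_1|\le t)$. By the correlation inequality, all the requirements hold with probability at least
$$\exp\Big(-2^J\sum_{l\in\mathbb Z}2^l\,\chi\big(2^{l/2-|l|/4}/(12\sqrt3)\big)\Big).$$
The series converges, because $\chi(t)=O(\log(1/t))$ as $t\to0$ and $\chi(t)=O(e^{-t^2/2})$ as $t\to\infty$. Finally, $2^J\le2(1+r^2)$. ∎

## 3 Algorithm & Convergence

The method has two design parameters: a nonempty compact convex set $Y\subset\mathbb R^d$ and a number $\Lambda\ge L$. We measure the size of $Y$ by either of the functions
$$\text{(a)}\quad\Gamma(t)=\omega(Y)^2/t,\qquad\qquad\text{(b)}\quad\Gamma(t)=\sum_i\log(1+s_i^2/t).$$
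In (b), the $s_i$ are the semi-axes of an ellipsoid containing $Y$.

**Lifting.** Let $B\subset\mathbb R^{2d}$ be the closed ball of radius $\sqrt2R$ about $0$. For $\mathbf x=(x,y)$, put
$$F(\mathbf x)=f(x)+g(y),\qquad H(\mathbf x)=h(x),\qquad S(\mathbf x)=\sigma_Y(x-y)+q(\mathbf x),$$
$$q(\mathbf x)=\tfrac\Lambda2\|x-y\|^2+\tfrac\Lambda2\operatorname{dist}^2(\mathbf x,B).$$
The gradient of $q$ is $3\Lambda$-Lipschitz. Also, $\sigma_Y(x-y)=\sigma_{\mathbf Y}(\mathbf x)$ with $\mathbf Y=\{(u,-u)\mid u\in Y\}$. Evaluating $\operatorname{prox}_{\gamma F}$ takes two proximal calls, and $S$ is known explicitly. At $\mathbf x^\star=(x^\star,x^\star)\in B$, the function $F+H+S$ equals $\Phi^\star$.

**Phases.** A phase starts with a point $\mathbf x_0$, a number $F_0\ge F(\mathbf x_0)$, and a number $\Delta$ such that
$$U:=F_0+H(\mathbf x_0)+S(\mathbf x_0)\le\Phi^\star+\Delta.\tag{4}$$
With a sufficiently large absolute constant $C_1\ge4$, fixed in the proof, its parameters are
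$$\delta=\frac\Delta{10},\qquad k=\Big\lceil C_1\big(1+R\sqrt{\Lambda/\delta}+\Gamma(\Lambda\delta)\big)\Big\rceil,\qquad\tau=\frac\delta k,\qquad\beta=2\sqrt{\Lambda\tau},$$
$$\gamma=\frac{\delta}{8\beta^2},\qquad\theta=\frac1{\lceil R\sqrt{L/\delta}\,\rceil},\qquad\kappa=\frac1{4L\theta+2/\gamma}.$$

**Upper models.** A gradient call at $w$ provides the majorant
$$Q_w=H(w)+\langle\nabla H(w),\cdot-w\rangle+\tfrac L2\|\cdot-w\|^2.$$
Let $\overline H$ be the largest convex function below all the $Q_w$ obtained in the phase.

The phase also stores triples $(\mathbf x_i,F_i,\varphi_i)$ with $F(\mathbf x_i)\le F_i\le\varphi_i$, beginning with $(\mathbf x_0,F_0,F_0)$. Let $\overline F$ be the largest convex function with $\overline F(\mathbf x_i)\le F_i$ for all $i$. Thus $H\le\overline H$ and $F\le\overline F$.

**Smoothed model.** Put $V=-\nabla(H+q)(\mathbf x_0)-\mathbf Y$ and
$$\nu(dv)=(2\pi\beta^2)^{-d}e^{-\operatorname{dist}^2(v,V)/(2\beta^2)}\,dv,\qquad\psi(v)=\min_i\{\varphi_i-\langle v,\mathbf x_i\rangle\},$$
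$$\widetilde F(p)=\tau\log\int_{\mathbb R^{2d}}e^{(\psi(v)+\langle v,p\rangle)/\tau}\,\nu(dv).$$
To each $p$ we associate the log-concave probability measure
$$\pi_p(dv,dt)=\tau^{-1}\,\mathbf 1_{\{t\le\psi(v)\}}\,e^{(t+\langle v,p\rangle-\widetilde F(p))/\tau}\,\nu(dv)\,dt.$$
It is a distribution over the affine functions $t+\langle v,\cdot\rangle$ that lie below the stored values $\varphi_i$.

The function $\widetilde F$ is finite, convex and differentiable. If $(\bar v,\bar t)$ is the centroid of $\pi_p$, then $\nabla\widetilde F(p)=\bar v$. Since $\overline H$ grows quadratically, all minimizers used below exist.

---

**Algorithm 1** Inertial centroid splitting for Problem 1

**Input:** $R$, $L$, $\Lambda$, $Y$ and $\varepsilon$.

**Initialization:** Pick $\mathbf u\in\mathbf Y$. Set
$$\mathbf x_0=\operatorname{prox}_{F/(8\Lambda)}\Big(-\frac{\nabla H(0)+\mathbf u}{8\Lambda}\Big),\qquad F_0=F(\mathbf x_0),\qquad\Delta=8\Lambda R^2+\frac{(\operatorname{diam}Y)^2}{4\Lambda}.$$

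**Procedure:** While $\Delta>\varepsilon$ and $\frac\Lambda2\operatorname{dist}^2(\mathbf x_0,B)<\Delta$, run one phase and replace $\Delta$ by $0.9\Delta$. Then return $\mathbf x_0$.

**Phase:** Make a gradient call at $\mathbf x_0$ and start new models. Set $P=\mathbb R^{2d}$, $z=z^\circ=0$ and $\Psi^\circ=+\infty$. Repeat:

1. Let $p$ minimize $\widetilde F+\overline H+S$, with value $\Psi$. Let $(\bar v,\bar t)$ be the centroid of $\pi_p$. Choose $\bar u\in\partial\overline H(p)$ with $-\bar u-\bar v\in\partial S(p)$.
2. If $\Psi<U-5\delta$, let $\mathbf x^+$ minimize $\overline F+\overline H+S$. Replace $(\mathbf x_0,F_0)$ by $(\mathbf x^+,\overline F(\mathbf x^+))$ and end the phase.
3. *Inertial step.* Otherwise, if $\Psi<\Psi^\circ-\theta\delta$ or $L\theta\|z-z^\circ\|^2>\delta$, set $(p^\circ,z^\circ,\Psi^\circ)=(p,z,\Psi)$ and make a gradient call at $w=p+\theta(z-p)$.
4. Otherwise, compute $\mathbf x=\operatorname{prox}_{\gamma F}(z+\gamma\bar v)$ and $\varphi=F(\mathbf x)+\|\mathbf x-z\|^2/(2\gamma)$.
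   - *Dual cut.* If $\varphi\le\bar t+\langle\bar v,\mathbf x\rangle$, store $(\mathbf x,F(\mathbf x),\varphi)$.
   - *Primal cut.* If not, put $a=\nabla H(w)-\bar u+(z-\mathbf x)/\gamma$ and intersect $P$ with $\{\mathbf y\mid\langle a,z-\mathbf y\rangle\ge\delta+\kappa\|a\|^2\}$. If $P\cap B=\varnothing$, end the phase. Otherwise let $z$ be the point of least norm in $P$.

---

**Theorem 1.** *Consider Problem 1. Let $Y$ be nonempty, compact and convex, let $\Lambda\ge L$, and let $\varepsilon>0$. Then the following hold.*

1. *Algorithm 1 returns $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$ with*
$$f(x)+g(y)+h(x)+\sigma_Y(x-y)+\tfrac\Lambda2\|x-y\|^2\le\Phi^\star+\varepsilon.\tag{5}$$
2. *It makes $O(1+R\sqrt{\Lambda/\varepsilon}+\Theta)$ proximal calls. Under choice (a), $\Theta=\omega(Y)^2/(\Lambda\varepsilon)$. Under choice (b), $\Theta=\sum_i(\ell_i+\ell_i^2)$, where $\ell_i=\log(1+s_i^2/(\Lambda\varepsilon))$.*
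3. *The number of gradient calls is*
$$O\Big(R\sqrt{L/\varepsilon}+\log\Big(2+\frac{\Lambda R^2}\varepsilon+\frac{(\operatorname{diam}Y)^2}{\Lambda\varepsilon}\Big)\Big).$$

**Remark 1.** Theorem 1 needs no constraint qualification and no relation between $Y$ and $g$. Such a relation is used only in Section 4, to turn (5) into a statement about the single point $x$.

### 3.1 Proof of Theorem 1

Steps 1–5 concern one phase that starts with (4). The models $\widetilde F$ and $\overline H$ only decrease during a phase, so $\Psi$ is nonincreasing. The centers $z$ are the projections of $0$ onto decreasing convex sets, so they satisfy (3). They all lie in $B$.

**Step 1: Upper estimates for the smoothed model.** The total mass of $\nu$ is $W:=W(\mathbf Y/\beta)$. Under (a), we have $\omega(\mathbf Y)=\sqrt2\,\omega(Y)$, and Lemma 2 gives $\log W\le\sqrt{k\Gamma(\Lambda\delta)/2}$.

Under (b), the set $\mathbf Y/\beta$ lies in an ellipsoid with squared semi-axes $ks_i^2/(2\Lambda\delta)$. Lemma 2 with $c=k/2$ gives $\log W\le k/4+\Gamma(\Lambda\delta)/2$. In both cases,
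$$\tau(1+\log W)\le\delta.$$
Initially $\widetilde F(\mathbf x_0)=F_0+\tau\log W$ and $\overline H(\mathbf x_0)=H(\mathbf x_0)$. Hence $\Psi\le U+\delta$ throughout the phase.

Under $\pi_p$, the variable $\psi(v)-t$ is exponential with mean $\tau$. The law of $v$ has density $\varrho(v)=e^{(\psi(v)+\langle v,p\rangle-\widetilde F(p))/\tau}$ with respect to $\nu$. Jensen's inequality gives $\mathbf E\log(1/\varrho)\le\log\mathbf E(1/\varrho)=\log W$. Therefore
$$\bar t+\langle\bar v,p\rangle\ge\widetilde F(p)-\tau(1+\log W)\ge\widetilde F(p)-\delta.\tag{6}$$

**Step 2: Counting the calls.** Whenever line 3 or line 4 is executed, $\Psi\in[U-5\delta,U+\delta]$.

Up to a null set, a dual cut removes a closed half-space containing the centroid of $\pi_p$. By Lemma 1, it lowers $\widetilde F(p)$, and hence $\Psi$, by at least $-\tau\log(1-1/e)\ge0.45\tau$. So there are at most $1+6k/0.45\le15k$ dual cuts.

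Every point retained by a primal cut is at distance at least $2\sqrt{\delta\kappa}$ from $z$. By (3), each primal cut that does not end the phase raises $\|z\|^2$ by at least $4\delta\kappa$. Since $\gamma=k/(32\Lambda)$, the number of primal cuts is at most
$$1+\frac{R^2}{2\delta\kappa}=1+\frac{2L\theta R^2}\delta+\frac{32\Lambda R^2}{k\delta}=O(k).$$

Between consecutive inertial steps, either $\Psi$ drops by more than $\theta\delta$, or $\|z\|^2$ grows by more than $\delta/(L\theta)$. So there are at most $1+6/\theta+2L\theta R^2/\delta\le1+8/\theta$ inertial steps.

The phase therefore ends after $O(k)$ proximal calls and $O(1/\theta)$ gradient calls.

**Step 3: Primal cuts are valid.** Consider a primal cut. Put $G=\nabla H(w)-\bar u$ and $E=(z-\mathbf x)/\gamma$, so that $a=G+E$. Define the affine function
$$A(\mathbf y)=H(w)+\langle\nabla H(w),\mathbf y-w\rangle+\widetilde F(p)+S(p)-\langle\bar u,\mathbf y-p\rangle,$$
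whose slope is $G$. Convexity gives $A\le H+\widetilde F+S$. Since $H\le\overline H$ and the models decrease, $A(p^\circ)\le\Psi^\circ$.

Next, evaluate the inequality $\overline H(p)+\langle\bar u,\cdot-p\rangle\le Q_w$ at $w-G/L$. This gives $A(w)\ge\Psi+\|G\|^2/(2L)$. We have $w=(1-\theta)p^\circ+\theta z^\circ$, and both tests in line 3 have failed. Hence
$$A(z^\circ)=\frac{A(w)-(1-\theta)A(p^\circ)}\theta\ge\Psi^\circ-\frac{\Psi^\circ-\Psi}\theta+\frac{\|G\|^2}{2L\theta}\ge\Psi-\delta+\frac{\|G\|^2}{2L\theta},$$
and, by Young's inequality,
$$A(z)\ge A(z^\circ)-\frac{\|G\|^2}{4L\theta}-L\theta\|z-z^\circ\|^2\ge\Psi-2\delta+\frac{\|G\|^2}{4L\theta}.\tag{7}$$

The proximal call gives $\bar v+E\in\partial F(\mathbf x)$. Using $\varphi>\bar t+\langle\bar v,\mathbf x\rangle$ and then (6), we get, for every $\mathbf y$,
$$\begin{aligned}F(\mathbf y)&\ge\varphi+\langle\bar v,\mathbf y-\mathbf x\rangle+\langle E,\mathbf y-z\rangle+\tfrac\gamma2\|E\|^2\\&\ge\widetilde F(p)-\delta+\langle\bar v,\mathbf y-p\rangle+\langle E,\mathbf y-z\rangle+\tfrac\gamma2\|E\|^2.\end{aligned}$$
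Add the subgradient inequalities for $H$ at $w$ and for $S$ at $p$, and apply (7):
$$\begin{aligned}(F+H+S)(\mathbf y)&\ge\Psi-3\delta+\langle a,\mathbf y-z\rangle+\frac{\|G\|^2}{4L\theta}+\frac\gamma2\|E\|^2\\&\ge U-8\delta+\langle a,\mathbf y-z\rangle+\kappa\|a\|^2.\end{aligned}$$
The last line uses the Cauchy–Schwarz inequality.

Thus $P$ contains every point at which $F+H+S\le U-9\delta$. If the phase ends with $P\cap B=\varnothing$, then $\mathbf x^\star\notin P$. Hence $U<\Phi^\star+9\delta$, and (4) holds with $0.9\Delta$.

**Step 4: A lower estimate for the smoothed model.** Suppose that $(v_*,t_*)$ satisfies $t_*+\langle v_*,\mathbf x_i\rangle\le F_i$ for all stored triples. We claim that, for every $p$,
$$\widetilde F(p)\ge t_*+\langle v_*,p\rangle-3\delta-\frac{\operatorname{dist}^2(v_*,V)}{8\Lambda}.\tag{8}$$
The idea is that enough Gaussian perturbations of $v_*$ survive all the dual cuts, because the cuts are made near a slowly moving center.

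For $i\ge1$, let $z_i$ be the center at the time $\mathbf x_i$ was stored. Let $\mathcal E$ be the symmetric event
$$\beta|\langle\xi,\mathbf x_0\rangle|\le\delta,\qquad\beta|\langle\xi,z_i\rangle|\le\delta,\qquad|\langle\xi,\mathbf x_i-z_i\rangle|\le4\|\mathbf x_i-z_i\|\qquad(i\ge1).$$
We bound its probability in three parts.

- The test in the outer loop gives $\|\mathbf x_0\|^2\le4R^2+40\delta/\Lambda$. So Lemma 3 applies to the pair $0,\beta\mathbf x_0/\delta$ with $r^2=16k/C_1^2+160/k$.
- Lemma 3 applies to the points $\beta z_i/\delta$, preceded by $0$, with $r^2=8\Lambda R^2/(k\delta)\le8k/C_1^2$.
- There are at most $15k$ conditions of the third kind. Each has probability at least $e^{-1/10000}$.

The correlation inequality now yields
$$-\log\mathbf P(\mathcal E)\le C_0\big(2+24k/C_1^2+160/k\big)+15k/10000.$$
Since $k\ge C_1$, we can fix the absolute constant $C_1$ so that the right side is at most $k$.

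On $\mathcal E$, we have for $i\ge1$
$$\beta\langle\xi,\mathbf x_i\rangle\le\delta+4\beta\|\mathbf x_i-z_i\|\le\delta+8\beta^2\gamma+\frac{\|\mathbf x_i-z_i\|^2}{2\gamma}=2\delta+\varphi_i-F_i.$$
The final bound also holds for $i=0$. Hence $\psi(v_*+\beta\xi)\ge t_*-2\delta$ on $\mathcal E$.

Let $b$ be $v_*$ minus its projection onto $V$. Substitute $v=v_*+\beta\xi$ in the definition of $\widetilde F$, and use $\operatorname{dist}(v,V)\le\|b+\beta\xi\|$. This gives
$$\widetilde F(p)\ge t_*+\langle v_*,p\rangle-2\delta-\frac{\tau\|b\|^2}{2\beta^2}+\tau\log\mathbf E\big[\mathbf 1_{\mathcal E}\,e^{\langle\xi,\,\beta p/\tau-b/\beta\rangle}\big].$$
By symmetry, the expectation is at least $\mathbf P(\mathcal E)\ge e^{-k}$. Since $\tau k=\delta$ and $\beta^2=4\Lambda\tau$, this proves (8).

**Step 5: Line 2 improves the point.** Suppose that the phase ends in line 2, and let $U^+$ be the minimum of $\overline F+\overline H+S$. As $\overline H+S$ is finite everywhere, there is $v_*\in\partial\overline F(\mathbf x^+)$ with $-v_*\in\partial(\overline H+S)(\mathbf x^+)$. Put $t_*=\overline F(\mathbf x^+)-\langle v_*,\mathbf x^+\rangle$. Then Step 4 applies to $(v_*,t_*)$, and
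$$t_*+\langle v_*,\mathbf y\rangle+(\overline H+S)(\mathbf y)\ge U^+\qquad\forall\mathbf y.\tag{9}$$
Since $\overline H\le Q_{\mathbf x_0}$, $L\le\Lambda$, and $\sigma_{\mathbf Y}$ is subadditive,
$$(\overline H+S)(\mathbf x_0+\mathbf e)\le(H+S)(\mathbf x_0)+\sigma_{-V}(\mathbf e)+2\Lambda\|\mathbf e\|^2\qquad\forall\mathbf e.$$
Insert this in (9), and use $t_*+\langle v_*,\mathbf x_0\rangle\le F_0$:
$$U-U^+\ge\sup_{\mathbf e}\big\{\langle-v_*,\mathbf e\rangle-\sigma_{-V}(\mathbf e)-2\Lambda\|\mathbf e\|^2\big\}=\frac{\operatorname{dist}^2(v_*,V)}{8\Lambda}.$$
Together with (8) and (9), this gives $\Psi\ge U^+-3\delta-(U-U^+)$. Since $\Psi<U-5\delta$, we conclude that $U^+<U-\delta$. Because $F\le\overline F$ and $H\le\overline H$, the new point satisfies (4) with $0.9\Delta$.

**Step 6: Initialization and summation.** Put $c=\nabla H(0)+\mathbf u$. For all $\mathbf x$,
$$\begin{aligned}0\le(H+S)(\mathbf x)-H(0)-\langle c,\mathbf x\rangle&\le\sqrt2\,(\operatorname{diam}Y)\|\mathbf x\|+2\Lambda\|\mathbf x\|^2\\&\le\frac{(\operatorname{diam}Y)^2}{4\Lambda}+4\Lambda\|\mathbf x\|^2.\end{aligned}$$
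The initial point minimizes $F+\langle c,\cdot\rangle+4\Lambda\|\cdot\|^2$. Comparing it with $\mathbf x^\star$ proves (4) at the start. By Steps 3 and 5, (4) is preserved.

At termination, the left side of (5) is at most $\Phi^\star+\Delta-\frac\Lambda2\operatorname{dist}^2(\mathbf x_0,B)$. Either stopping condition therefore implies (5).

The values of $\delta$ exceed $\varepsilon/10$ and decrease with ratio $0.9$. The number of phases is at most a constant times the logarithm in claim 3, so that claim follows from Step 2.

For claim 2, we sum $k$ over the phases. The terms $R\sqrt{\Lambda/\delta}$ and $\omega(Y)^2/(\Lambda\delta)$ form geometric series. Under (b), we use
$$\sum_{j\ge0}\log(1+10\cdot0.9^jt)=O\big(\log(1+t)+\log^2(1+t)\big)\qquad(t\ge0).$$
The number of phases is absorbed in the stated bound, since $\operatorname{diam}Y\le\sqrt{2\pi}\,\omega(Y)$ and $\operatorname{diam}Y\le2s_1$. ∎

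## 4 Convex Optimization Applications

### 4.1 Terms with a small set of subgradients

**Theorem 2.** *In Problem 1, let $g$ be finite, with all its subgradients in a known compact convex set $K$. Then Algorithm 1, with suitable parameters, finds $x$ with $\Phi(x)\le\Phi^\star+\varepsilon$ within the following numbers of calls.*

1. *If $\omega(K)\le\omega$, it needs $O\big(1+R\sqrt{L/\varepsilon}+(R\omega/\varepsilon)^{2/3}\big)$ calls.*
2. *If $K$ is an ellipsoid with semi-axes $s_i\le s\,i^{-\alpha}$, where $s,\alpha>0$, it needs $O\big(1+R\sqrt{L/\varepsilon}+(Rs/\varepsilon)^{1/(1+\alpha)}\big)$ calls, with a constant depending on $\alpha$.*

*Proof.* The subgradient inequality at $x$ gives $g(x)\le g(y)+\sigma_K(x-y)$. For claim 1, apply Theorem 1 with choice (a), $Y=K$ and $\Lambda=L+(\omega^4/(\varepsilon R^2))^{1/3}$.

For claim 2, put $j=\lceil(Rs/\varepsilon)^{1/(1+\alpha)}\rceil$ and $\rho=sj^{-\alpha}$. Let $Y$ be the ellipsoid obtained from $K$ by setting all semi-axes after the $j$th to zero, and let $\Lambda=L+\rho^2/\varepsilon$. Then
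$$\sigma_K(x-y)\le\sigma_Y(x-y)+\rho\|x-y\|\le\sigma_Y(x-y)+\tfrac\Lambda2\|x-y\|^2+\tfrac\varepsilon2,$$
so (5) gives $\Phi(x)\le\Phi^\star+3\varepsilon/2$.

Moreover, $R\sqrt{\Lambda/\varepsilon}\le R\sqrt{L/\varepsilon}+j$. Under choice (b), we have $\ell_i\le\log(1+(j/i)^{2\alpha})$ for $i\le j$ and $\ell_i=0$ otherwise. Hence $\Theta=O(j)$, with a constant depending on $\alpha$. Rescaling $\varepsilon$ completes the proof. ∎

**Remark 2.** In terms of a budget of $n$ calls, the errors are $O(LR^2/n^2+R\omega/n^{3/2})$ and $O(LR^2/n^2+Rs/n^{1+\alpha})$. If $g$ is a maximum of $m$ affine functions with known slopes of norm at most $G$, we may take $\omega=G\sqrt{2\log m}$. If $g$ is any convex function that is $G$-Lipschitz for $\|\cdot\|_\infty$, we may take $\omega=G\sqrt{2\log(2d)}$.

**Remark 3.** Let $f$ and $g$ be the indicator functions of two arbitrary closed convex sets with a common point of norm at most $R$. Take $h=0$, an arbitrarily small $L$, the unit $\ell_1$ ball for $Y$, and $\Lambda$ as in claim 1. By (5), $O(n)$ projections produce points $x$ and $y$, one in each set, with $\|x-y\|_\infty\le R\sqrt{\log(2d)}/n^{3/2}$.

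### 4.2 Linear constraints

**Theorem 3.** *Algorithm 1, with suitable parameters, solves Problem 2 within the number of calls in (2). The number of gradient calls is $O(R\sqrt{L/\varepsilon})$ plus the logarithmic term of Theorem 1.*

*Proof.* Take $Y=2D\operatorname{conv}\{0,a_1,\dots,a_m\}$. Let $(x,y)$ be the output, and put $\eta=\max_i(\langle a_i,x\rangle-b_i)_+$. The point $y$ satisfies the constraints, so $\sigma_Y(x-y)\ge2D\eta$. The multiplier inequality and (5) give
$$-D\eta\le f(x)+h(x)-\Phi^\star\le\varepsilon-2D\eta,$$
which implies (1).

We have $\omega(Y)\le2D\sqrt{2\log(m+1)}$. Choice (a), with $\Lambda$ as in Theorem 2(1), gives the first term of the minimum in (2). The set $Y$ also lies in a ball of radius $2D$ in a subspace of dimension at most $m$. Choice (b), with $\Lambda=L+\varepsilon/R^2$, gives the second term. ∎

**Remark 4.** For a fixed polyhedron, the objective error and the constraint violation both decay as $O(1/n^2)$. The leading term in the call count does not depend on $m$ or on the conditioning of the constraints. For Problem 2, this gives the rate sought in [1] with no hypothesis on the iterates, though by a different method.

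## 5 Lower Bounds

We use a chain of alternating links, in the spirit of [6, 7], together with a resisting oracle [17]. Only $f$ is hidden from the method.

Fix $n\ge1$, put $N=2n+2$, and let $d\ge2N$. Let $\Pi$ be the orthogonal projection onto the first $N$ coordinates.

**Lemma 4.** *For every deterministic method that makes at most $n$ proximal calls to $f$, there is an affine subspace $M$ with the following properties.*

1. *$M$ contains a point $x^\star$ with $\|x^\star\|=R$ and $\Pi x^\star=0$.*
2. *When $f$ is the indicator function of $M$, the output $\hat x$ satisfies $\hat x\notin M$ or $\|\Pi\hat x\|\ge R/N$.*

*Proof.* We may assume that there are exactly $n$ queries $x_1,\dots,x_n$, and we write $x_{n+1}=\hat x$. When $x_t$ is announced, choose unit vectors $e_t\in\operatorname{ran}\Pi$ and $e_t'\in\ker\Pi$ orthogonal to $x_1,\dots,x_t$ and to all vectors chosen earlier. Each choice involves at most $2t-1<N$ nontrivial conditions, so it is possible.

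Put $u_t^\pm=(e_t'\pm e_t)/\sqrt2$ and
$$M=\big\{x\mid\langle u_1^+,x\rangle=R/\sqrt N,\quad\langle u_j^--u_{j+1}^+,x\rangle=0\ \ (1\le j\le n)\big\}.$$
The normals of these equations are mutually orthogonal, and $x_t$ satisfies the equations with $j\ge t$. Hence the projection of $x_t$ onto $M$ depends only on vectors chosen by time $t$. The oracle can therefore answer consistently.

The point $x^\star=R\sqrt{2/N}\sum_{t\le n+1}e_t'$ has the first property. If $\hat x\in M$, then $\langle u_{n+1}^+,\hat x\rangle=0$ gives
$$\frac R{\sqrt N}=\sum_{j\le n}\langle u_j^+-u_j^-,\hat x\rangle=\sqrt2\sum_{j\le n}\langle e_j,\hat x\rangle\le\sqrt N\,\|\Pi\hat x\|.\qquad∎$$

**Theorem 4.** *Let $N=2n+2$ and $d\ge2N$. Consider a deterministic method that knows $g$ and $h$ completely and makes at most $n$ proximal calls to $f$.*

1. *On some instance covered by Theorem 2(1), its error is at least $LR^2/(2N^2)+R\omega/N^{3/2}$.*
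2. *On some instance covered by Theorem 2(2), its error is at least $LR^2/(2N^2)+Rs/N^{1+\alpha}$.*
3. *If it achieves (1) on all instances of Problem 2 with parameters $L,R,D,m$, then*
$$N\ge\max\Big\{R\sqrt{L/(2\varepsilon)},\ \min\big\{m/2,\ (RD/\varepsilon)^{2/3}\big\}\Big\}.$$

*Proof.* Take $h=\frac L2\|\Pi\cdot\|^2$ and $g=\rho\|\Pi\cdot\|$, and then take $f$ from Lemma 4. We have $\Phi^\star=0$, and the error is at least $LR^2/(2N^2)+\rho R/N$. The subgradients of $g$ lie in an $N$-dimensional ball of radius $\rho$, whose width is at most $\rho\sqrt N$. The choices $\rho=\omega/\sqrt N$ and $\rho=sN^{-\alpha}$ prove claims 1 and 2.

For claim 3, first use the same $h$ with trivial constraints. This gives $\varepsilon\ge LR^2/(2N^2)$.

Next, if $2N\le m$, impose $\Pi x=0$ by $2N$ coordinate inequalities, and make the remaining constraints trivial. The multiplier $\lambda=0$ is admissible. By Lemma 4, an output with finite objective violates some constraint by at least $R/N^{3/2}$. Thus (1) forces $N\ge(RD/\varepsilon)^{2/3}$. ∎
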